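# Geodesic Interpolation Can Be Slow for the Smallest Enclosing Ball of Three Points

Claude

*Autonomous unpublished manuscript*

***Abstract*— Martinetz and Madany Mamlouk showed that on every finite Euclidean set the Bădoiu–Clarkson iteration approaches the center of the smallest enclosing ball like $\mathcal O(1/t)$, instead of $\mathcal O(1/\sqrt t)$. We examine how far this improvement extends to Hadamard spaces, the complete spaces of nonpositive curvature. It holds on every smooth Hadamard manifold. It fails for three points in a compact three-dimensional Hadamard space: for a suitable space, any given nonincreasing square-summable sequence is eventually a lower bound on the error. This bound applies to every algorithm that starts from the data and builds new points on geodesics between old ones, however many it builds per round. For each $T$, three points in a polyhedral region of $\mathbb R^3$ with its path metric force a relative error of $1/(8\sqrt T)$ in round $T$. Hence the Bădoiu–Clarkson guarantee is optimal among these algorithms up to a factor 8.**

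## I. Introduction

Let $S$ be a finite set of at least two points, and let $c$ be the center of its smallest enclosing ball (SEB). Throughout, distances are scaled so that this ball has radius 1. The algorithm of Bădoiu and Clarkson [3] starts at some $c_1\in S$. In step $t$ it selects a point $x_t\in S$ furthest from $c_t$ and moves the fraction $1/(t+1)$ of the way towards it. In Euclidean space the error $\Delta_t=d(c_t,c)$ is at most $1/\sqrt t$. Martinetz and Madany Mamlouk [14] sharpened this to

$$\Delta_t\le\min\left(\frac at,\frac1{\sqrt t}\right),\tag{1}$$

where $a$ depends on $S$. Their experiments suggested that a different step size might even give $\mathcal O(t^{-2})$.

The algorithm needs only distances and geodesics, and it has been carried over to Riemannian manifolds [2] and to Hadamard spaces, see Goodwin and Lewis [8]. A Hadamard space is a complete geodesic space in which the point $p_\gamma$ at fraction $\gamma$ of a geodesic $[p,q]$ satisfies, for all $y$,

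$$d(p_\gamma,y)^2\le(1-\gamma)d(p,y)^2+\gamma d(q,y)^2-\gamma(1-\gamma)d(p,q)^2 .\tag{2}$$

The second half of (1) remains true there. We recall the argument for later use. By (2), the function $G=\max_{x\in S}d(\cdot,x)^2$ is strongly convex. Its minimizer $c$ is therefore unique, and $G(p)\ge1+d(p,c)^2$. Applying (2) with $y=c$ gives

$$(t+1)^2\Delta_{t+1}^2\le t(t+1)\Delta_t^2+(t+1)-tG(c_t)\le t^2\Delta_t^2+1,\tag{3}$$

and so $\Delta_t\le1/\sqrt t$.

We ask what becomes of the first half of (1), and whether other step sizes or more memory can help. Define

$$S_1=S,\qquad S_{t+1}=\bigcup_{p,q\in S_t}[p,q],\qquad \delta_t=\inf_{p\in S_t}d(p,c).$$

For every choice of step sizes in $[0,1]$ and of points $x_t\in S$ we have $c_t\in S_t$. The set $S_t$ also contains everything that can be produced by averaging iterates along geodesics or by interpolating between parallel runs. A lower bound on $\delta_t$ holds for all such algorithms, even if they know $c$ in advance.

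The known Euclidean lower bounds are of a different kind. The simplex example [11] needs a number of points that grows with $t$. Binder and Martinetz [4] showed that for the step size $1/(t+1)$ the constant $a$ can be arbitrarily large in $\mathbb R^3$. Harks [9] showed for the related Frank–Wolfe method that prescribed vanishing, nonsummable step sizes cannot guarantee an error $o(1/t)$. Free interpolation removes these obstacles, since for $n$ Euclidean points $S_t$ is the whole convex hull once $2^{t-1}\ge n$.

In Hadamard spaces the sets $S_t$ can behave differently. Goodwin [7] and Lytchak [13] found three points with a noncompact closed convex hull, the latter in a cone over a CAT(1) graph. Our examples are cones as well, but their hulls are compact, and our question is how fast $S_t$ approaches $c$.

We show that $\delta_t$ can be of the order (1) for three points in a polyhedral region (Section II). A single three-dimensional example can keep it within a logarithmic factor of $1/\sqrt t$ for all large $t$ (Section III). On smooth Hadamard manifolds, in contrast, (1) remains valid (Section IV).

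We use the following standard facts from [6].

- Gluing CAT($\kappa$) spaces along isometric complete convex subsets gives a CAT($\kappa$) space (II.11.1). So does completion (II.3.11).
- In a CAT(1) space, a local geodesic of length less than $\pi$ is a geodesic and a convex subset (II.1.4).
- The Euclidean cone over a complete CAT(1) space is a Hadamard space (II.3.14).
- Busemann functions on a Hadamard space are convex (II.8.22).

A function is called concave if it is concave along every geodesic.

## II. A Lower Bound

Let $s_1,s_2,s_3\in\mathbb R^3$ be horizontal unit vectors at mutual angles of $120^\circ$. For $p\in\mathbb R^3$ let $z$ denote its height, and put $y_i=s_i^Tp$, so that $y_1+y_2+y_3=0$. For $a>0$ define

$$X_a=\{p:\ z\ge0,\ \text{and } ay_i>z\text{ for at most one index } i\}.$$

This is the upper half-space with three steep mountains removed, one between each pair of the $s_i$. The distance $d$ in $X_a$ is the length of a shortest path.

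**Theorem 1:** *$X_a$ is a Hadamard space, and the SEB of $S=\{s_1,s_2,s_3\}$ has center $0$ and radius 1. For all $t\ge1$,*

$$\delta_t\ge\frac{\sqrt3}{4}\min\left(\frac1a,\frac a{12t}\right),$$

*while the Bădoiu–Clarkson iteration satisfies $\Delta_t\le\sqrt{a^2+2}\,/\,t$.*

The choice $a=\sqrt{12T}$ gives $\delta_T\ge1/(8\sqrt T)$. For $a\ge1$ and all $t\ge a^2/12$, the two bounds of the theorem differ by a factor of at most 48. Thus neither term in (1) can be improved by more than a constant factor.

We first prove the lemma behind both of our lower bounds. Then we describe the geodesics of $X_a$ and derive the two inequalities.

**Lemma 1:** *Let $\ell_1,\ell_2,\ell_3$ be continuous concave functions on a Hadamard space, and let $h$ be their pointwise median. Suppose that for a closed set $Q$ and some $\eta\in[0,1]$,*

*i) near every point outside $Q$, $h$ agrees with a concave function, and*

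*ii) $h\ge(1-\eta)\max_k\ell_k$ on $Q$.*

*If $h\ge\mu\ge0$ on $S$, then $h\ge(1-\eta)^{t-1}\mu\ge(1-t\eta)\mu$ on $S_t$.*

*Proof.* Let $h(p),h(q)\ge\nu\ge0$. At each of $p$ and $q$, at least two of the three functions are at least $\nu$. Hence one function $\ell_k$ is at least $\nu$ at both points, and by concavity on all of $[p,q]$. By ii), $h\ge(1-\eta)\nu$ on $[p,q]\cap Q$.

The rest of $[p,q]$ consists of intervals with endpoints in $Q\cup\{p,q\}$. On each of them $h$ is concave by i), so the same bound holds there. The claim follows by induction on $t$. ∎

*The space.* Consider the closed convex cones

$$C=\{ay_j\le z\text{ for all }j\},\qquad W_i=\{z\ge0,\ ay_j\le z\text{ for }j\ne i\}.$$

Then $X_a=W_1\cup W_2\cup W_3$, any two of the $W_i$ intersect in $C$, and $s_i\in W_i$. The sets $W_i\setminus C$ are disjoint and open in $X_a$, so a path from one to another meets $C$. Consequently $d(p,q)=\|p-q\|$ if $p$ and $q$ lie in a common $W_i$. Otherwise

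$$d(p,q)=\min_{b\in C}\big(\|p-b\|+\|b-q\|\big).\tag{4}$$

Thus $X_a$ is the gluing of three convex sets along $C$, and it is a Hadamard space. We have $d(0,p)=\|p\|$ and

$$\frac13\sum_i d(p,s_i)^2\ge\frac13\sum_i\|p-s_i\|^2=1+\|p\|^2 .$$

Hence the SEB has center $0$ and radius 1.

For every $w\in C$, the function $p\mapsto w^Tp$ is concave on $X_a$. This is clear along straight segments. Any other geodesic consists of two segments which meet at the minimizer $b$ of (4). Since $b+\tau w\in C$ for all $\tau\ge0$, minimality gives

$$w^T\frac{b-p}{\|b-p\|}\ \ge\ w^T\frac{q-b}{\|q-b\|}.$$

So the slope of the function does not increase at $b$.

*The lower bound.* Put

$$\lambda=\min\left(\frac1a,\frac a{12t}\right),\qquad \ell_k=z-2\lambda y_k .$$

The Euclidean gradient of $\ell_k$ has height 1, and its coordinates $y_j$ equal $\lambda$ or $-2\lambda$. It lies in $C$ because $a\lambda\le1$. Hence each $\ell_k$ is concave. We check the conditions of Lemma 1 for $Q=C$.

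i) On $W_i\setminus C$, the coordinate $y_i$ is the largest, so $\ell_i$ is the smallest of the three functions. Hence $h$ is the minimum of the other two, which is concave.

ii) On $C$, every $y_j$ lies in $[-2z/a,\,z/a]$. The three functions therefore differ by at most $6\lambda z/a$. Their mean is $z$, so $z\le\max_k\ell_k$. The condition holds with $\eta=6\lambda/a\le1/(2t)$.

Since $h(s_i)=\lambda$, the lemma gives $h\ge\lambda/2$ on $S_t$. On the other hand, $\lambda^2\le1/12$ implies

$$h(p)\le\sqrt{1+4\lambda^2}\,\|p\|\le\frac2{\sqrt3}\|p\|.$$

This proves $\delta_t\ge\sqrt3\lambda/4$.

*The upper bound.* As in [14], we study $tc_t$. Write $tc_t=(v_t,z_t)$ with horizontal part $v_t$ and height $z_t\ge0$. The height is concave and vanishes on $S$, so $z_{t+1}\ge z_t$.

Some $s_i$ makes an angle of at least $120^\circ$ with $v_t$, and $d$ dominates the Euclidean distance. Hence $G(c_t)\ge1+\|c_t\|^2+\|v_t\|/t$. The first inequality of (3) becomes

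$$\|v_{t+1}\|^2+(z_{t+1}^2-z_t^2)\le1+\|v_t\|^2-\|v_t\|.$$

Starting from $\|v_1\|=1$ and $z_1=0$, induction gives $\|v_t\|\le1$ and $z_{t+1}^2\le z_t^2+1$.

If $z_t\ge a$, then $c_t\in C$. The next step is then a straight segment, and $z_{t+1}=z_t$. Therefore $z_t^2\le a^2+1$ for all $t$, and $t^2\Delta_t^2\le a^2+2$. ∎

## III. A Fixed Example

In $X_a$ the slow phase ends after about $a^2$ steps. We now place infinitely many scales into one space.

**Theorem 2:** *Let $\epsilon_1\ge\epsilon_2\ge\dots\ge0$ satisfy $\sum_t\epsilon_t^2<\infty$. There are three points in a compact Hadamard space, homeomorphic to a three-dimensional ball, for which $\delta_t\ge\epsilon_t$ for all sufficiently large $t$.*

For example, one can take $\epsilon_t=1/(\sqrt t\,\log(t+1))$. No bound $\mathcal O(t^{-\alpha})$ with $\alpha>1/2$ then holds for these three points, for any interpolation algorithm.

The space will be a cone over a surface with conical singularities that accumulate at one point. We first construct the surface, and then apply Lemma 1 at each scale separately. The parameters are

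$$\omega_k=2^{12+k}\epsilon_{2^k}^2+2^{-k/2},\qquad r_k=\frac1{2\sqrt{2^k\omega_k}}.\tag{5}$$

By Cauchy condensation, $\sum_k\omega_k<\infty$. Also $r_k\le2^{-k/4}/2\to0$. We use only the indices $k\ge k_0$, with $k_0$ so large that $\sum_{k\ge k_0}\omega_k\le1/8$ and all these $r_k$ are less than $1/4$.

*The surface.* On the unit sphere take a unit-speed curve $\sigma:[0,1/4]\to\mathbb S^2$ which consists of great-circle arcs and turns left by $\omega_k$ at $\sigma(r_k)$. If several $r_k$ coincide, the turns add up. Since the turns are summable, $\sigma$ has a tangent at $o=\sigma(0)$. Let $s$ be the point at distance $\pi/2$ from $o$, in the direction $\pi/3$ to the right of this tangent.

Let $D(\tau)$ be the distance from $\sigma(\tau)$ to $s$, and let $\beta(\tau)$ be the angle from the tangent of $\sigma$ to the direction of $s$. Between turns,

$$D'=-\cos\beta,\qquad\beta'=\cot D\,\sin\beta,$$

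and $|\cot D|\le\tan\tau$. At each turn, $\beta$ grows by the turning angle. Hence

$$|\beta-\pi/3|\le\frac18+\int_0^{1/4}\tan\tau\,d\tau<\frac16 .$$

It follows that $\cos\beta\ge1/3$, and therefore

$$D(\tau)\le\pi/2-\tau/3.\tag{6}$$

Let $F$ be the union of the arcs from $s$ to the points of $\sigma$, with its path metric. Since $0<\beta<\pi$, these arcs turn monotonically around $s$. So $F$ is the completion of a fan of spherical triangles, glued one after another along their sides, and $F$ is CAT(1).

We call $\sigma$ the *seam* of $F$ and the arc $[o,s]$ its *spoke*. The interior angle of $F$ at $\sigma(r_k)$ is at least $\pi+\omega_k$, so the seam is a geodesic of $F$. The spoke is a geodesic too, and the two meet at $o$ at the angle $\pi/3$.

Arrange six copies of $F$ around $o$, glued alternately along seams and spokes. The result is a disc $Y$. It has three spokes, which end in points $s_1,s_2,s_3$, and three seams $\sigma_1,\sigma_2,\sigma_3$, where $\sigma_i$ lies opposite to $s_i$. Every permutation of the indices is induced by an isometry of $Y$.

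To see that $Y$ is CAT(1), first glue three consecutive copies of $F$. This gives a CAT(1) space. On its boundary a seam and a spoke meet at $o$ at the angle $3\cdot\pi/3=\pi$, so together they form a geodesic of length $\pi/2+1/4<\pi$. The disc $Y$ is the double of this space along that geodesic.

*The space.* Let $X$ be the Euclidean cone over $Y$, a Hadamard space. We write $|p|$ for the distance of $p$ from the apex and $\hat p\in Y$ for its direction. Identify $s_i$ with the point at distance 1 over it, and put $S=\{s_1,s_2,s_3\}$.

The center $c$ is fixed by all symmetries, so it lies on the ray over $o$. On this ray, the distance to each $s_i$ is $\sqrt{1+|p|^2}$. Hence $c$ is the apex and the radius is 1. The SEB is convex and contains every $S_t$. It is compact and homeomorphic to a three-dimensional ball, and it is the space of the theorem.

*One scale.* Fix $k\ge k_0$ and write $r=r_k$, $\omega=\omega_k$. Put

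$$\lambda=\frac{\omega r}4,\qquad w_i=\sigma_i(\lambda),\qquad \ell_i(p)=|p|\cos\min\big(\pi,\,d_Y(\hat p,w_i)\big).$$

The function $-\ell_i$ is the Busemann function of the ray over $w_i$, so $\ell_i$ is concave. Let $Q$ be the cone over the three arcs $\sigma_i([0,r])$, including the apex. For condition i) of Lemma 1, a point $p\notin Q$ falls into one of two cases.

a) *$\hat p$ lies on no seam.* Then a neighborhood of $\hat p$ lies in the two copies of $F$ that contain one spoke, say the one to $s_1$. Let $y$ be a point of these two copies.

Consider the reflection that exchanges the indices 1 and 2. The points $y$ and $w_2$ lie on one side of its mirror, and $w_1$ lies on the other. A shortest path from $y$ to $w_1$ meets the mirror, and reflecting its last part gives a path of equal length to $w_2$. Thus $d_Y(y,w_2)\le d_Y(y,w_1)$. The same holds with $w_3$ in place of $w_2$. Hence $h=\min(\ell_2,\ell_3)$ near $p$.

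b) *$\hat p$ lies on a seam, say $\hat p=\sigma_3(\tau)$ with $\tau>r$.* Let $b=\sigma_3(r)$. The directions at $b$ form a circle of length at least $2\pi+2\omega$, on which the inward and outward directions of the seam are opposite.

Since $d_Y(b,o)=r$ and $d_Y(o,w_1)=\lambda$, comparison with the sphere shows that the direction from $b$ to $w_1$ differs from the inward one by at most

$$\arcsin\frac{\sin\lambda}{\sin r}\le\frac{2\lambda}r=\frac\omega2 .$$

For all $y$ sufficiently close to $\hat p$, the direction from $b$ to $y$ differs from the outward one by at most $\omega/2$. The directions to $w_1$ and to $y$ are then at least $\pi$ apart. So the path from $y$ through $b$ to $w_1$ is a local geodesic. It is shorter than $\pi$, and therefore

$$d_Y(y,w_1)=d_Y(y,b)+d_Y(b,w_1).$$

The same holds for $w_2$, and $d_Y(b,w_1)=d_Y(b,w_2)$ by symmetry. Hence $\ell_1=\ell_2=h$ near $p$.

For condition ii), let $\hat p=\sigma_j(\tau)$ with $\tau\le r$. The triangle inequality through $o$ places all three distances $d_Y(\hat p,w_i)$ between $|\tau-\lambda|$ and $\tau+\lambda$. Thus

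$$\frac{h(p)}{\max_i\ell_i(p)}\ge\frac{\cos(\tau+\lambda)}{\cos(\tau-\lambda)}\ge1-2\tan r\tan\lambda\ge1-3r\lambda .$$

At the apex all three functions vanish. By (5), the condition holds with $\eta=3r\lambda=\frac3{16}2^{-k}$.

Finally, for $j\neq i$ the points $s_i$ and $w_j$ lie in a common copy of $F$. So (6) gives $h(s_i)\ge\sin(\lambda/3)\ge\lambda/4$.

Now let $2^k\le t<2^{k+1}$. Then $t\eta\le3/8$, and Lemma 1 yields $h\ge\lambda/8$ on $S_t$. Since $h(p)\le|p|=d(p,c)$, we obtain

$$\delta_t\ge\frac\lambda8=\frac1{64}\sqrt{2^{-k}\omega_k}\ge\epsilon_{2^k}\ge\epsilon_t .$$

This covers all $t\ge2^{k_0}$. ∎

## IV. A Bound for Manifolds

The singularities of the last example cannot be avoided. A Hadamard manifold is a smooth, finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. Hyperbolic space and the positive definite matrices with the affine-invariant metric are examples.

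**Theorem 3:** *For every finite set $S$ in a Hadamard manifold there is a constant $a$, depending on $S$ and the manifold, such that the Bădoiu–Clarkson iteration satisfies (1) for every start in $S$ and every choice among furthest points.*

As in [14], we compare the rescaled iteration with the perceptron rule. Curvature adds a term whose obvious bound is not summable. We will split this term into further perceptron steps, which have variable lengths and are not chosen greedily.

The next lemma handles such steps. It is a form of the perceptron cycling theorem [5], of which versions with variable step lengths appear in [1] and [10]. We include a proof of the form we need.

**Lemma 2:** *For every finite set $U$ in the unit ball of $\mathbb R^m$ there are $\eta>0$ and a norm $N$, with $\|z\|\le N(z)\le\sqrt2\|z\|$, that have the following property. If $z'-z$ is a nonnegative combination of vectors $v\in U$ with $v^Tz'\le\eta\|z'\|$, then $N(z')\le N(z)$.*

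*Proof.* Let $L$ range over the subspaces spanned by subsets of $U$, including $\{0\}$. Choose $\alpha\in(0,1]$ such that $\operatorname{dist}(v,L)\ge\alpha$ whenever $v\in U\setminus L$. Put $\theta_j=(\alpha^2/10)^{m-j}$ and

$$N(z)=\max_L\sqrt{1+\theta_{\dim L}}\;\operatorname{dist}(z,L),\qquad\eta=\sqrt{\theta_0}/2 .$$

We may assume $z'\ne0$. Let $L$, of dimension $j<m$, attain the maximum at $z'$, and let $p$ be the component of $z'$ orthogonal to $L$. Comparing $L$ with $\{0\}$ gives $\|z'\|^2\le(1+\theta_j)\|p\|^2$, that is, $\|z'-p\|\le\sqrt{\theta_j}\|p\|$.

For $v\in U\setminus L$, we compare $L$ with $L+\mathbb Rv$. The squared distance of $z'$ from this subspace is $\|p\|^2-(v^Tp)^2/\operatorname{dist}(v,L)^2$. Hence

$$(v^Tp)^2\ge\alpha^2\,\frac{\theta_{j+1}-\theta_j}{1+\theta_{j+1}}\,\|p\|^2\ge4\theta_j\|p\|^2 .$$

If $v^Tp>0$, it follows that $v^Tz'\ge\sqrt{\theta_j}\|p\|>\eta\|z'\|$. Therefore every $v$ in the given combination has $v^Tp\le0$, with equality for $v\in L$.

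This gives $p^Tz\ge p^Tz'=\|p\|^2$. Hence $\operatorname{dist}(z,L)\ge\|p\|$, and $N(z)\ge N(z')$. ∎

We turn to the theorem. Use normal coordinates at $c$, and let $y_t$ and $\xi_x$ be the coordinates of $c_t$ and of $x\in S$. Then $\|\xi_x\|\le1$ and $\|y_t\|=\Delta_t\le1/\sqrt t$. All iterates lie in the compact SEB, so the constants below depend only on $S$ and the manifold.

The function $f_x=\frac12d(\cdot,x)^2$ is smooth. By (2), its Hessian at $c$ is $I+K_x$ with $K_x$ positive semidefinite. Thus

$$f_x(y)=\tfrac12\|\xi_x\|^2-\xi_x^Ty+\tfrac12y^T(I+K_x)y+\mathcal O(\|y\|^3).\tag{7}$$

In normal coordinates the metric is $I+\mathcal O(\|y\|^2)$, and the Christoffel symbols are $\mathcal O(\|y\|)$.

Write $x=x_t$ and $\gamma=1/(t+1)$. The geodesic from $c_t$ to $x$, parametrized on $[0,1]$, starts with the velocity

$$-\operatorname{grad}f_x=\xi_x-(I+K_x)y_t+\mathcal O(\|y_t\|^2).$$

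On $[0,\gamma]$, its acceleration in coordinates is $\mathcal O(\|y_t\|+\gamma)$. For $u_t=ty_t$, Taylor's formula therefore gives

$$u_{t+1}=u_t+\xi_x-K_xy_t+\rho_t,\qquad\|\rho_t\|=\mathcal O\left(\frac{\|u_t\|^2+1}{t^2}\right).\tag{8}$$

Since $\|u_t\|^2\le t$, the increments $u_{t+1}-u_t$ are bounded.

Let $U$ consist of all $\xi_x$ and, for each $K_x$, an orthonormal eigenbasis together with its negatives. We examine the two middle terms of (8).

- Since $x$ is furthest from $c_t$, we have $f_x(y_t)\ge1/2$. By (7), $\xi_x^Tu_t\le\mathcal O(t\|y_t\|^2)=\mathcal O(1)$.
- Choose the signs of the eigenvectors $e$ of $K_x$ so that $e^Tu_t\le0$. With the eigenvalues $\kappa_e\ge0$, we have $-K_xy_t=\sum_e\kappa_e|e^Ty_t|\,e$.

Thus $u_{t+1}-(u_t+\rho_t)$ is a nonnegative combination of vectors $v\in U$ with $v^Tu_t\le\mathcal O(1)$. Because the increments are bounded, these vectors also satisfy $v^Tu_{t+1}\le B$ for a constant $B$.

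By Lemma 2, in every step either $\|u_{t+1}\|\le B/\eta$ or $N(u_{t+1})\le N(u_t)+\sqrt2\|\rho_t\|$. Consequently

$$\|u_t\|=\mathcal O\left(1+\sum_{j<t}\frac{\|u_j\|^2+1}{j^2}\right).$$

Inserting $\|u_j\|^2\le j$ gives $\|u_t\|=\mathcal O(1+\log t)$. Inserting this bound in turn makes the series converge. Hence $\|u_t\|\le a$ for a constant $a$, which is (1). ∎

## V. Discussion

The lower bounds carry over to the radius, because $G(p)\ge1+d(p,c)^2$. In $X_a$ with $a=\sqrt{12T}$, every enclosing ball centered in $S_T$ has radius at least $1+1/(130T)$. In the worst case, a $(1+\epsilon)$-approximate SEB of three points thus needs $\Omega(1/\epsilon)$ rounds of interpolation. Locating the center to within $\epsilon$ needs $\Theta(1/\epsilon^2)$ rounds.

In both examples $c$ also minimizes $\sum_i d(\cdot,s_i)^2$, by the same arguments that identify it as the center. Theorems 1 and 2 therefore apply as well to the computation of the barycenter by inductive means [12], [15]. No weights and no order of the three points improve the exponent $1/2$.

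Our lower bounds rely on negative curvature and say nothing about Euclidean sets. They also do not cover algorithms that extend geodesics beyond known points or use coordinates of the space. We leave open whether a fixed finite set can have $\delta_t\ge\mathrm{const}/\sqrt t$ for all $t$, and whether the $\mathcal O(1/t)$ bound can fail in dimension two.

## References

[1] E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, 30:939–955, 2005.

[2] M. Arnaudon and F. Nielsen. On approximating the Riemannian 1-center. *Computational Geometry*, 46:93–104, 2013.

[3] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, pages 801–802, 2003.

[4] T. Binder and T. Martinetz. On the boundedness of an iteration involving points on the hypersphere. arXiv:1001.1624, 2010.

[5] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26:229–235, 1970.

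[6] M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[7] A. Goodwin. A finite set with noncompact closed convex hull in a Hadamard space. arXiv:2609.06455, 2026.

[8] A. Goodwin and A. S. Lewis. Minimal enclosing balls via geodesics. arXiv:2603.15488, 2026.

[9] T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.

[10] T. Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.

[11] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *Proc. 30th International Conference on Machine Learning*, pages 427–435, 2013.

[12] Y. Lim and M. Pálfia. Weighted deterministic walks for the least squares mean on Hadamard spaces. *Bulletin of the London Mathematical Society*, 46:561–570, 2014.

[13] A. Lytchak. Non-compact convex hulls in CAT(0) spaces revisited. arXiv:2609.12189, 2026.

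[14] T. Martinetz and A. Madany Mamlouk. Easy and fast computation of approximate smallest enclosing balls. Technical Report SIIM-TR-A-04-13, Universität zu Lübeck, 2004.

[15] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338:357–390, 2003.
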